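# An elementary proof of the convergence rate of regularized phylogenetic inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a gene is too short to determine its own evolutionary tree, one can penalize the likelihood by the squared Billera–Holmes–Vogtmann distance to a species tree. Dinh, Ho, Suchard and Matsen bounded the global error of this estimator. Their proof uses the nonpositive curvature of tree space, a variational source condition and the Łojasiewicz inequality. Their explicit constants, for the Jukes–Cantor model, also require Hadamard conjugation and a theorem on representative quartets. We prove the same bound, with constants at least as good, using none of these tools. The penalty is handled by the triangle inequality. For the likelihood, one choice of four leaves shows that Kullback–Leibler divergence dominates squared tree distance, across all topologies at once, up to a factor polynomial in the number of taxa. The argument covers every irreducible reversible model and needs no lower bound on internal branch lengths.

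*Keywords:* phylogenetics, gene tree, regularization, maximum likelihood, sample complexity.

## 1. Introduction

The sequence of a single gene often carries little information about the tree along which it evolved. A species tree for the same organisms is usually better known, and it is reasonable to draw the gene tree estimate towards it. Dinh, Ho, Suchard and Matsen (2018), cited below as DHSM, do this by penalizing the likelihood with the squared geodesic distance in the tree space of Billera, Holmes and Vogtmann (2001).

The main theorem of DHSM is their Theorem 5.2 (we use the arXiv numbering). It is a nonasymptotic bound on the distance from the estimate to the true tree, and it controls topology and branch lengths together. They also prove consistency (Theorem 5.1) and, for the Jukes–Cantor model, explicit constants and polynomial sequence length requirements (Theorems 6.1–6.3).

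Apart from a concentration estimate, their argument has two substantial parts. The first differentiates the penalty along geodesics and uses the CAT(0) property to set up a variational source condition. The second bounds the expected log-likelihood gap from below. For general models this rests on the Łojasiewicz inequality, whose exponent and constant are not explicit. For the Jukes–Cantor model it rests on Hadamard conjugation and a quartet lemma of Erdős et al. (1999), with separate cases for nearby and distant trees. Later analyses of related estimators also rely on the Łojasiewicz inequality (Zhang, Dinh and Matsen, 2021; Ho and Dinh, 2021).

In this paper the first part is reduced to one use of the triangle inequality. The second is replaced by the single estimate

$$d(x,y)^2\le K^2\,\mathrm{KL}(P_x,P_y),$$

valid for all trees with bounded branch lengths, where $K$ is explicit and polynomial in the number of taxa. To prove it we compare the weights of one split at a time, giving an absent split weight zero. A wrong topology and a wrong branch length are then the same kind of error, and four suitably chosen leaves detect either one. Beyond elementary probability and linear algebra, we quote only the inequalities of Hoeffding and Pinsker.

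Section 2 fixes notation. Sections 3 and 4 treat the penalty and the likelihood. Section 5 proves consistency and the main theorem, and Section 6 reads off explicit constants and sample complexity. Section 7 compares the proof with earlier work.

## 2. Mathematical framework

### 2.1. Phylogenetic trees

A *tree* is an unrooted binary tree whose leaves are $n\ge3$ labeled taxa and whose $2n-3$ edges have nonnegative lengths. There are $(2n-5)!!\le(2n)^n$ topologies. We write $D_x(a,b)$ for the length of the path between vertices $a$ and $b$ of a tree $x$.

Each edge, pendant or internal, induces a *split* $S=A|B$ of the taxa. Let $w_x(S)$ be the length of the edge of $x$ that induces $S$, or $0$ if there is none. For $0<e\le g$, let $\mathcal T_{e,g}$ be the set of trees with all edges of length at most $g$ and all pendant edges of length at least $e$.

### 2.2. BHV space

The space $\mathcal T$ has one Euclidean orthant $\mathbb R_{\ge0}^{2n-3}$ for each topology, and points with the same weights $w_x$ are identified. The distance $d$ is the resulting shortest-path metric. It satisfies

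$$\|w_x-w_y\|_\infty\le d(x,y)\le2\sqrt{2n}\,\|w_x-w_y\|_\infty. \tag{2.1}$$

The first inequality holds because each split weight is 1-Lipschitz on each orthant. For the second, travel through the tree with weights $\min(w_x,w_y)$, which lies in the orthants of both $x$ and $y$.

### 2.3. Phylogenetic likelihood

Let $Q$ be an irreducible rate matrix on a finite set of at least two states, reversible with respect to a distribution $\pi$. Put $M(t)=\exp(tQ)$ and $\gamma=\max_{i,j}|Q_{ij}|$. After rooting $x$ at an internal vertex $o$, the probability of a leaf pattern $\psi$ is

$$P_x(\psi)=\sum_\sigma\pi(\sigma_o)\prod_{\text{edges }u\to u'}M_{\sigma_u\sigma_{u'}}\big(D_x(u,u')\big), \tag{2.2}$$

where $\sigma$ runs over the extensions of $\psi$ to all vertices.

As in DHSM, fix a state $i_0$ and set

$$\lambda_e=\Big(\inf_{t\ge0}M_{i_0i_0}(t)\Big)^{(n-3)/n}\Big(\min_i\inf_{t\ge e}M_{i_0i}(t)\Big)\,\pi(i_0)^{1/n}.$$

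Irreducibility gives $\lambda_e>0$. It is implicit in DHSM, whose constants are otherwise infinite. We have

$$P_x(\psi)\ge\lambda_e^n\quad(x\in\mathcal T_{e,g}),\qquad\lambda_e\le\min\{1/2,\ \gamma g\}. \tag{2.3}$$

For the first bound, keep only the term of (2.2) in which every internal vertex has state $i_0$. For the second, note that $\lambda_e\le\min_iM_{i_0i}(e)$ and that $M_{i_0i}(e)\le\gamma e$ for $i\ne i_0$.

**Assumption 2.1.** The sites $Y_1,Y_2,\dots$ are independent with law $P_{x^*}$, for some $x^*\in\mathcal T_{e,g}$.

The true tree $x^*$ need not be resolved. We do not assume identifiability, since it follows from Lemma 4.3. Write

$$\ell_k(x)=\sum_{s=1}^k\log P_x(Y_s),\qquad\mathrm{KL}(P,P')=\sum_\psi P(\psi)\log\frac{P(\psi)}{P'(\psi)},$$

and abbreviate $\mathrm{KL}(P_{x^*},P_x)$ to $\mathrm{KL}(x)$. In DHSM this quantity is $\phi(x^*)-\phi(x)$.

### 2.4. The regularized estimator

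Fix any guide tree $x^\circ\in\mathcal T$, and put $R(x)=d(x,x^\circ)^2$ and $\rho=d(x^*,x^\circ)$. Given $\alpha_k>0$, let $x_k$ be any minimizer of

$$-\frac1k\ell_k(x)+\alpha_kR(x). \tag{2.4}$$

The minimum is over $\mathcal T_{e,g}$ unless stated otherwise. Minimizers exist on both $\mathcal T_{e,g}$ and $\mathcal T$, because (2.4) is finite at $x^*$ and has compact sublevel sets.

## 3. A property of the penalty

We need only one fact about $R$, and it holds in every metric space.

**Lemma 3.1.** *For all $x\in\mathcal T$,*

$$R(x)-R(x^*)\ge d(x^*,x)^2-2\rho\,d(x^*,x).$$

*Proof.* Square the inequality $d(x,x^\circ)\ge|d(x^*,x)-\rho|$. ∎

## 4. Properties of the likelihood

We use two classical inequalities.

- **Hoeffding (1963).** The average of $k$ independent variables with values in $[-L,L]$ exceeds its mean by more than $u>0$ with probability at most $\exp(-ku^2/(2L^2))$.
- **Pinsker** (see Tsybakov, 2009, Lemma 2.5). Probability distributions satisfy $\|P-P'\|_1^2\le2\,\mathrm{KL}(P,P')$.

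### 4.1. A uniform deviation bound

For $0<\delta<1$, define

$$L=n\log\frac1{\lambda_e},\qquad\Lambda=\log\frac1\delta+n\log(ng\gamma)+n^2\log\frac4{\lambda_e},$$

$$C_\delta=3L\sqrt\Lambda,\qquad\varepsilon_k=C_\delta\sqrt{\frac{\log k}{k}}.$$

The constant $C_{n,\delta,\gamma,e,g}$ of DHSM is the same expression as $C_\delta$, with an unspecified factor in place of $3$ and a slightly smaller number in place of $\delta$. By (2.3), $\Lambda\ge n^2\log4\ge2n+2$ and $L\sqrt\Lambda\ge4$.

The next lemma uses a finite grid and a union bound, as DHSM do. Rounding branch lengths upwards avoids differentiating the likelihood.

**Lemma 4.1.** *With probability greater than $1-\delta$,*

$$\frac{\ell_k(x)-\ell_k(x^*)}k+\mathrm{KL}(x)\le\varepsilon_k\qquad\text{for all }x\in\mathcal T_{e,g}\text{ and }k\ge3. \tag{4.1}$$

*Proof.* Let $J=\lceil(2n-3)kg\gamma\lambda_e^{-n}\rceil$, which is at most $2nkg\gamma\lambda_e^{-n}$ by (2.3). Let $G_k$ be the set of trees in $\mathcal T_{e,g}$ whose edge lengths all lie in $\{g/J,2g/J,\dots,g\}$. Since $|G_k|\le(2n)^nJ^{2n}$,

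$$\log\frac{k^2|G_k|}{\delta}\le(2n+2)\log k+2\Lambda\le3\Lambda\log k.$$

For $y\in G_k$, the variables $\log(P_y(Y_s)/P_{x^*}(Y_s))$ lie in $[-L,L]$ and have mean $-\mathrm{KL}(y)$. By Hoeffding's inequality, the left side of (4.1) at $y$ exceeds $L\sqrt{6\Lambda\log k/k}$ with probability at most $\delta/(k^2|G_k|)$. So, with probability greater than $1-\delta$, this happens for no $k\ge3$ and no $y\in G_k$.

Given $x\in\mathcal T_{e,g}$, round its edge lengths up to obtain $y\in G_k$. The total added length $h$ satisfies $\gamma h\le\lambda_e^n/k$. The chain makes no jump during time $s$ with probability at least $\exp(-\gamma s)$, so $M(t+s)\ge\exp(-\gamma s)M(t)$ entrywise. By (2.2), the vector $P_y-(1-\gamma h)P_x$ is therefore nonnegative. Its total mass is $\gamma h$, so $|P_y(\psi)-P_x(\psi)|\le\gamma h$. With (2.3), this gives

$$|\log P_y(\psi)-\log P_x(\psi)|\le1/k\qquad\text{for all }\psi.$$

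Replacing $y$ by $x$ thus changes the left side of (4.1) by at most $2/k$. Finally, $L\sqrt{6\Lambda\log k/k}+2/k\le\varepsilon_k$. ∎

### 4.2. Leaf distributions control tree distance

We first find four leaves that detect a loss of weight on a given split.

**Lemma 4.2 (Four leaves).** *Let $x$ and $y$ be trees, where all edges of $x$ have length at most $g$. Let $S=A|B$ be induced by an edge of $x$. There are $a,a'\in A$ and $b,b'\in B$, not necessarily distinct, such that*

$$D_x(a,b)+D_x(a',b')\ge D_x(a,a')+D_x(b,b')+2w_x(S), \tag{4.2}$$

$$D_y(a,b)+D_y(a',b')\le D_y(a,a')+D_y(b,b')+2w_y(S), \tag{4.3}$$

$$D_x(a,a')+D_x(b,b')\le4g\log_2(n/2). \tag{4.4}$$

*Proof.* For a set $X$ of taxa, let $y[X]$ be the smallest subtree of $y$ containing $X$. There are vertices $p\in y[A]$ and $p'\in y[B]$ with $D_y(p,p')\le w_y(S)$. If the two subtrees meet, take $p=p'$. Otherwise take the ends of the path that joins them. An interior vertex of this path would have a third branch containing no taxon, which is impossible. So the path is a single edge, and that edge induces $S$.

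Now delete the edge inducing $S$ from $x$, and root the component containing $A$ at the endpoint of that edge. Call the set of taxa below a vertex a *clade*. Choose a minimal clade $A'\subseteq A$ with $p\in y[A']$.

If $A'$ is a single taxon, put $a=a'=p$. Otherwise $A'$ is the union of two child clades $A_1$ and $A_2$. From the top of $A_1$, always descend to a child with at most half of the current taxa. This reaches a leaf $a\in A_1$ in at most $\log_2|A_1|$ steps. Choose $a'\in A_2$ in the same way. Then

$$D_x(a,a')\le g\big(2+\log_2|A_1|+\log_2|A_2|\big)\le2g\log_2|A|.$$

The union of $y[A_1]$, $y[A_2]$ and the path from $a$ to $a'$ in $y$ is connected and contains $A'$, so it contains $p$. By minimality of $A'$, the vertex $p$ lies on that path.

In the same way, choose $b,b'\in B$ with $D_x(b,b')\le2g\log_2|B|$ and with $p'$ on the path from $b$ to $b'$ in $y$.

Inequality (4.4) follows from $|A||B|\le n^2/4$. Inequality (4.3) follows by routing both $a\to b$ and $a'\to b'$ through $p$ and $p'$. Inequality (4.2) holds because, in $x$, both of these paths cross the edge inducing $S$, and their remaining pieces join $a$ to $a'$ and $b$ to $b'$. ∎

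By reversibility, $Q$ has a real eigenvector $v$ with $Qv=-\mu v$, $\mu>0$ and $\sum_i\pi(i)v(i)^2=1$. Fix one, and put $V=\max_iv(i)^2$. The states at leaves $a$ and $b$ have joint law $\pi(i)M_{ij}(D_x(a,b))$. This gives the standard identity (see Roch, 2009, Lemma 1)

$$\mathbb E_{\psi\sim P_x}\big[v(\psi_a)v(\psi_b)\big]=\exp(-\mu D_x(a,b)). \tag{4.5}$$

Define

$$K=\frac{8V}{\mu}\,n^{1/2+4\mu g/\log2}.$$

**Lemma 4.3 (Quadratic growth).** *If all edges of $x$ and $y$ have length at most $g$, then*

$$d(x,y)\le\frac K{\sqrt2}\,\|P_x-P_y\|_1\le K\sqrt{\mathrm{KL}(P_x,P_y)}.$$

*Proof.* Put $\xi=V\|P_x-P_y\|_1$. Each correlation (4.5) lies in $[0,1]$ and changes by at most $\xi$ when $x$ is replaced by $y$.

Consider a split $S$ whose two weights differ. By symmetry, assume $w_x(S)>w_y(S)$, and take the leaves given by Lemma 4.2. For $z\in\{x,y\}$, set

$$u_z=\exp\big(-\mu[D_z(a,a')+D_z(b,b')]\big),\qquad c_z=\exp\big(-\mu[D_z(a,b)+D_z(a',b')]\big),$$

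and $\theta_z=\exp(-2\mu w_z(S))$. Both $u_z$ and $c_z$ are products of two correlations, so $|u_x-u_y|\le2\xi$ and $|c_x-c_y|\le2\xi$. Inequalities (4.2) and (4.3) say that $c_x\le\theta_xu_x$ and $c_y\ge\theta_yu_y$. Hence

$$(\theta_y-\theta_x)u_x\le\theta_y(u_x-u_y)+c_y-c_x\le4\xi.$$

The mean value theorem and (4.4) give, respectively,

$$\theta_y-\theta_x\ge2\mu\exp(-2\mu g)\big(w_x(S)-w_y(S)\big),\qquad u_x\ge\exp(4\mu g)\,n^{-4\mu g/\log2}.$$

It follows that $\|w_x-w_y\|_\infty\le(2/\mu)\,n^{4\mu g/\log2}\,\xi$. Now apply (2.1) and Pinsker's inequality. ∎

## 5. Asymptotic theory of the estimator

### 5.1. Consistency

DHSM prove consistency when $\alpha_k\to0$ and $\alpha_k=\Omega(\log k/\sqrt k)$. The second condition is not needed.

**Theorem 5.1 (Consistency).** *If $\alpha_k\to0$, then $x_k\to x^*$ almost surely. This holds whether (2.4) is minimized over $\mathcal T_{e,g}$ or over $\mathcal T$.*

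*Proof.* Let $\hat P_k$ be the empirical distribution of the first $k$ sites. The function $-\ell_k(x)/k$ differs from $\mathrm{KL}(\hat P_k,P_x)$ by a term that does not depend on $x$. Comparing $x_k$ with $x^*$ gives

$$\mathrm{KL}(\hat P_k,P_{x_k})\le\mathrm{KL}(\hat P_k,P_{x^*})+\alpha_k\rho^2.$$

Almost surely $\hat P_k\to P_{x^*}$, so the right side tends to zero. Pinsker's inequality then gives $P_{x_k}\to P_{x^*}$. By (4.5), all leaf-to-leaf distances in $x_k$ converge to finite limits. The edge lengths of $x^*$ and of all the $x_k$ therefore have a common bound $g'$. Apply Lemma 4.3 with $g'$ in place of $g$. ∎

### 5.2. Convergence rate

The bound of DHSM is expressed through an exponent $m\ge2$, a neighborhood $U$ of $x^*$ in $\mathcal T_{e,g}$, and a constant $C_n>0$ such that

$$\mathrm{KL}(x)\ge C_n\,d(x^*,x)^m\qquad(x\in U). \tag{5.1}$$

Given such a triple, and with the convention $\inf\emptyset=\infty$, put

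$$\eta=\inf\{\mathrm{KL}(x):x\in\mathcal T_{e,g}\setminus U,\ d(x^*,x)\le4\rho\},\qquad\beta=2\rho\max\Big\{\frac1{C_n^{1/m}},\frac{4\rho}{\eta^{1/m}}\Big\}.$$

Taking the infimum over a larger set of trees would only increase $\beta$.

DHSM obtain a triple from the Łojasiewicz inequality. Lemma 4.3 shows that $\eta$ is always positive, and it supplies the explicit choice

$$m=2,\qquad U=\mathcal T_{e,g},\qquad C_n=K^{-2},\qquad\beta=2K\rho. \tag{5.2}$$

Part (i) below is their main theorem, for every admissible triple. Part (ii) comes from the same calculation.

**Theorem 5.2 (Global error).** *Let $0<\delta<1$. With probability greater than $1-\delta$, the following hold for all $k\ge3$.*

*(i) For every $(m,U,C_n)$ satisfying (5.1),*

$$d(x^*,x_k)\le\sqrt2\left(C_\delta+(m-1)\Big(\frac\beta m\Big)^{m/(m-1)}\right)^{1/2}\left(\frac{\log k}{\alpha_k\sqrt k}+\alpha_k^{1/(m-1)}\right)^{1/2}.$$

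*(ii) $d(x^*,x_k)\le K\sqrt{\varepsilon_k}+2K^2\rho\,\alpha_k$.*

*Proof.* Work on the event of Lemma 4.1, and write $r=d(x^*,x_k)$. Since $x_k$ minimizes (2.4),

$$\alpha_k\big(R(x_k)-R(x^*)\big)\le\frac{\ell_k(x_k)-\ell_k(x^*)}k\le\varepsilon_k-\mathrm{KL}(x_k).$$

Lemma 3.1 turns this into

$$\mathrm{KL}(x_k)+\alpha_kr^2\le\varepsilon_k+2\alpha_k\rho r. \tag{5.3}$$

(i) If $r>4\rho$, then (5.3) gives $\alpha_kr^2\le2\varepsilon_k$. If $r\le4\rho$, put $z=\mathrm{KL}(x_k)^{1/m}$. Then $r\le z/C_n^{1/m}$ when $x_k\in U$, and $r\le4\rho z/\eta^{1/m}$ otherwise. Thus $2\rho r\le\beta z$, and maximizing over $z\ge0$ gives

$$\alpha_kr^2\le\varepsilon_k+\alpha_k\beta z-z^m\le\varepsilon_k+(m-1)\Big(\frac{\alpha_k\beta}m\Big)^{m/(m-1)}.$$

In both cases,

$$r^2\le\frac{2\varepsilon_k}{\alpha_k}+(m-1)\Big(\frac\beta m\Big)^{m/(m-1)}\alpha_k^{1/(m-1)}.$$

This implies (i), because $\varepsilon_k\le C_\delta\log k/\sqrt k$.

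(ii) By Lemma 4.3 and (5.3), $r^2\le K^2\varepsilon_k+2K^2\rho\alpha_kr$. Solving this quadratic inequality gives (ii). ∎

For $\alpha_k=k^{-1/4}$, the choice made in DHSM, part (ii) gives an error of order $(\log k/k)^{1/4}$. Their bound has order $k^{-1/8}$ up to logarithms, even when $m=2$.

## 6. Explicit constants and sample complexity

### 6.1. Special case: the Jukes–Cantor model

**Theorem 6.1.** *With probability greater than $1-\delta$, for all $k\ge3$,*

$$d(x^*,x_k)\le\sqrt2\Big(C_\delta+\frac{\beta^2}4\Big)^{1/2}\Big(\frac{\log k}{\alpha_k\sqrt k}+\alpha_k\Big)^{1/2},\qquad\beta=2K\rho.$$

*For the Jukes–Cantor model with unit substitution rate, one can take*

$$\beta=12\rho\,n^{1/2+16g/(3\log2)}.$$

*Proof.* Insert (5.2) into Theorem 5.2(i). In the Jukes–Cantor model every off-diagonal rate is $1/3$, and $v=(1,1,-1,-1)$ gives $\mu=4/3$ and $V=1$. ∎

In Theorem 6.1 of DHSM, $\beta$ is at least $32\rho\,n^{1+16g/\log2}$, so that theorem follows. Their $\beta$ also grows without bound as the shortest edge of $x^*$ shrinks to zero. The value above does not involve that edge.

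### 6.2. Recovering edges and the topology

**Theorem 6.2.** *Let $t>0$, $0<\nu<1/4$ and $\alpha_k=k^{-1/4}$, and let $\beta$ be as in Theorem 6.1. Suppose that $k\ge3$ and*

$$k\ge\left[\frac2{\nu t^2}\Big(C_\delta+\frac{\beta^2}4\Big)\right]^{4/(1-4\nu)}.$$

*Then, with probability greater than $1-\delta$, every split of weight at least $t$ in $x^*$ has positive weight in $x_k$. In particular, if all internal edges of $x^*$ have length at least $t$, then $x_k$ has the true topology.*

*Proof.* Since $1+\log k<k^\nu/\nu$, Theorem 6.1 gives $d(x^*,x_k)<t$. By (2.1), every split weight is estimated with error less than $t$. ∎

Theorems 6.2 and 6.3 of DHSM are stated up to constant factors, with $n^4\log^2(1/\lambda_e)\log\frac{4g\gamma}{\lambda_e\delta}$ in place of $C_\delta$. By (2.3), $C_\delta$ is at most an absolute constant times this expression. Both theorems therefore follow.

For fixed $Q$, $e$ and $g$, the number $\lambda_e$ is bounded below uniformly in $n$. If the edges of the guide tree also have length at most $g$, then $\rho\le2g\sqrt{2n}$ by (2.1). The required sequence length is then polynomial in $n$, $1/t$ and $\log(1/\delta)$, however short the other internal edges are. So the estimator is adaptive fast converging, in the sense of Gronau, Moran and Snir (2012), under every irreducible reversible model.

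## 7. Discussion

The table shows what replaces each part of the original argument.

| Task | DHSM | This paper |
|---|---|---|
| Control the penalty | CAT(0) convexity, geodesic derivatives, source condition (Lemmas 3.1, 3.2, 5.1) | Triangle inequality (Lemma 3.1) |
| Bound the divergence below | Łojasiewicz inequality, Fisher information, Hadamard conjugation, representative quartets (Lemmas 5.2, 5.3, 6.1–6.4) | Four leaves and one eigenvector (Lemmas 4.2, 4.3) |
| Control sampling error | Derivative bounds, covering, Hoeffding (Lemmas 4.2, 4.3) | Rounding, Hoeffding (Lemma 4.1) |

We have kept from DHSM the bound $\lambda_e^n$, the union bound over a grid, and the threshold $4\rho$ and final optimization in Theorem 5.2(i). The last two serve only to reproduce the form of their bound.

Zhang, Dinh and Matsen (2021) use a Lipschitz bound on the penalty in place of convexity, which is close in spirit to Lemma 3.1. They work on one known topology, with constants that are not explicit. When the Łojasiewicz exponent is two, their rate in $k$ is faster than that of Theorem 5.2(ii).

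The ingredients of Section 4.2 come from distance-based reconstruction. Reading a split weight from four-point sums goes back to Buneman (1971), and Moulton and Steel (1999) study the continuity of that construction. Erdős et al. (1999) showed that leaves at logarithmic distance suffice. Daskalakis, Mossel and Roch (2011) and Gronau, Moran and Snir (2012) give algorithms that recover long edges from short distances when very short edges are present. Choo et al. (2022) compare products of correlations on quartets, in order to bound total variation from above. What we add is the direct choice of leaves in Lemma 4.2. It compares two trees without a reconstruction algorithm and without assuming that they are close.

The proofs use only the triangle inequality and (2.1) as properties of $d$. All the results therefore remain true when $d$ is replaced throughout by the branch-score distance $\|w_x-w_y\|_2$, which is cheaper to compute (Amenta et al., 2007). DHSM proposed such an extension as future work.

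We have not optimized the exponents of $n$ or $k$. Roch and Sly (2017) show that maximum likelihood needs only $O(\log n)$ sites for symmetric models with short, discretized branch lengths. The present argument does not reach that regime.

## References

Amenta, N., Godwin, M., Postarnakevich, N. and St. John, K. (2007). Approximating geodesic tree distance. *Inform. Process. Lett.* **103** 61–65.

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. in Appl. Math.* **27** 733–767.

Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences* 387–395. Edinburgh Univ. Press.

Choo, D., Dagan, Y., Daskalakis, C. and Kandiros, A.-V. (2022). Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.

Daskalakis, C., Mossel, E. and Roch, S. (2011). Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM J. Discrete Math.* **25** 872–893.

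Dinh, V., Ho, L. S. T., Suchard, M. A. and Matsen, F. A. (2018). Consistency and convergence rate of phylogenetic inference via regularization. *Ann. Statist.* **46** 1481–1512. arXiv:1606.03059.

Erdős, P. L., Steel, M. A., Székely, L. A. and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* **14** 153–184.

Gronau, I., Moran, S. and Snir, S. (2012). Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. *Random Structures Algorithms* **40** 350–384.

Ho, L. S. T. and Dinh, V. (2021). Convergence of maximum likelihood supertree reconstruction. arXiv:2105.01723.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Moulton, V. and Steel, M. (1999). Retractions of finite distance functions onto tree metrics. *Discrete Appl. Math.* **91** 215–233.

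Roch, S. (2009). Sequence-length requirement of distance-based phylogeny reconstruction: breaking the polynomial barrier. arXiv:0908.2061.

Roch, S. and Sly, A. (2017). Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Related Fields* **169** 3–62.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, C., Dinh, V. and Matsen, F. A. (2021). Nonbifurcating phylogenetic tree inference via the adaptive LASSO. *J. Amer. Statist. Assoc.* **116** 858–873. arXiv:1805.11073.
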